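# A short convergence proof for He and Liao's method with an additional projection step

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Bnouhachem's convergence theorem for a three-step extragradient method in \(\mathbb R^n\). The operator is continuous and pseudomonotone, and a solution is assumed to exist. The original proof uses a positive lower bound on the step parameters \(\rho_k\); we need only that they do not tend to zero. The proof rests on one lemma, which shows that the third step is a relaxed projection onto a half-space containing the solutions, followed by a projection onto the feasible set. It also replaces the factor \((1-\delta)^2/16\) in the descent inequality by the best possible one, \(1-\delta^2\). An example shows that the condition on \(\rho_k\) cannot simply be omitted. No such condition is needed for a capped version of the self-adaptive rule.

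*MSC:* 49J40; 65K15

*Keywords:* Variational inequalities; Projection and contraction methods; Pseudomonotone operators; Fejér monotonicity

## 1. Introduction

Variational inequalities give a common form to optimality conditions, complementarity problems and equilibrium models. Their solutions are the fixed points of a projected step, but iterating that step may fail even for a monotone linear operator. Korpelevich's extragradient method [8] repairs this with a second projection. The projection and contraction methods of Sun [10], He [5] and He and Liao [6] compute the length of the second step from the current data. Bnouhachem [2] added a third projection, with its own optimized step length, and proved global convergence for continuous pseudomonotone operators. His proof compares several quadratic gain functions, bounds the two step lengths separately, and ends with a monotonicity property of the projection residual. Later work [3,4] has a compact analysis of two-step methods, which does not treat the third step.

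In this paper we prove the two convergence results of [2], Theorems 4.1 and 4.2 there, from a single lemma about the vector by which the third step moves. Neither step length has to be estimated. The only facts taken from outside are two elementary properties of the projection. The proof ends with Theorem 4.2 below, and the remaining material concerns the choice of parameters and the comparison with earlier arguments.

One hypothesis needs comment. Theorem 4.2 of [2] is stated without a condition on the parameters \(\rho_k\), but its proof uses \(\rho_k\ge\rho_{\min}>0\). We assume the weaker condition \(\limsup\rho_k>0\). Section 6 shows that the theorem is false with no condition at all, even for the self-adaptive rule of [2].

## 2. Preliminaries

Let \(K\subset\mathbb R^n\) be nonempty, closed and convex, and let \(T:\mathbb R^n\to\mathbb R^n\). We seek \(u^*\in K\) with
\[
\langle T(u^*),v-u^*\rangle\ge0\qquad\forall v\in K. \tag{2.1}
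\]
As in [2], we assume throughout that the solution set \(S^*\) is nonempty and that \(T\) is continuous and pseudomonotone. The last condition means that \(\langle T(u),v-u\rangle\ge0\) implies \(\langle T(v),v-u\rangle\ge0\). We use it only through its consequence
\[
\langle T(v),v-u^*\rangle\ge0\qquad\forall v\in K,\ u^*\in S^*. \tag{2.2}
\]
The Euclidean projection \(P_K\) satisfies, for all \(z\in\mathbb R^n\) and \(v\in K\),
\[
\langle z-P_K(z),P_K(z)-v\rangle\ge0, \tag{2.3}
\]
\[
\|P_K(z)-v\|\le\|z-v\|. \tag{2.4}
\]

**Lemma 2.1.** *Let \(t_j>0\) and \(y^j=P_K[x^j-t_jT(x^j)]\). If \(x^j\to x\), \(y^j\to x\) and \((x^j-y^j)/t_j\to0\), then \(x\in S^*\).*

**Proof.** Since \(K\) is closed, \(x\in K\). For \(v\in K\), (2.3) gives \(\langle T(x^j),v-y^j\rangle\ge\langle (x^j-y^j)/t_j,\,v-y^j\rangle\). Let \(j\to\infty\). □

## 3. Basic results

The method of [2] is the following, in abbreviated notation. There \(\gamma\in[1,2)\); we allow any \(\gamma\in(0,2)\).

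**Algorithm 3.1.** Fix \(\delta\in(0,1)\), \(\gamma\in(0,2)\) and \(u^0\in K\).

*Step 1.* Choose \(\rho_k>0\) such that \(\tilde u^k=P_K[u^k-\rho_kT(u^k)]\) satisfies
\[
\rho_k\|T(u^k)-T(\tilde u^k)\|\le\delta\|u^k-\tilde u^k\|. \tag{3.1}
\]
Put \(e^k=u^k-\tilde u^k\). If \(e^k=0\), stop; then \(u^k\in S^*\) by (2.3).

*Step 2.* Put
\[
d^k=e^k-\rho_k\bigl(T(u^k)-T(\tilde u^k)\bigr),\qquad
\alpha_k=\frac{\langle e^k,d^k\rangle}{\|d^k\|^2},\qquad
\bar u^k=P_K[u^k-\alpha_k\rho_kT(\tilde u^k)].
\]

*Step 3.* Put
\[
w^k=u^k-\bar u^k,\qquad
\tau_k^*=\frac{\|w^k\|^2+\alpha_k\langle e^k,d^k\rangle}{2\|w^k\|^2},\qquad
u^{k+1}=P_K[u^k-\gamma\tau_k^*w^k].
\]

**Lemma 3.1.** *If \(e^k\ne0\), then Steps 2 and 3 are well defined, and \(h^k=\tau_k^*w^k\) satisfies*
\[
\langle h^k,u^k-u^*\rangle\ \ge\ \|h^k\|^2\ \ge\ (1-\delta^2)\|e^k\|^2\qquad\forall u^*\in S^*. \tag{3.2}
\]

**Proof.** We drop the index \(k\). Condition (3.1) says that \(\|e-d\|\le\delta\|e\|\). Hence \(\langle e,d\rangle>0\), so \(d\neq0\) and \(\alpha>0\). The vector \(s=\alpha d\) is the orthogonal projection of \(e\) onto the line \(\mathbb Rd\). Therefore
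\[
\langle s,e\rangle=\|s\|^2=\|e\|^2-\|e-s\|^2\ge\|e\|^2-\|e-d\|^2\ge(1-\delta^2)\|e\|^2. \tag{3.3}
\]
Next, noting that \(e-\rho T(u)=d-\rho T(\tilde u)\), we have
\[
\begin{aligned}
\langle w,\bar u-u^*\rangle
&\ge\alpha\rho\langle T(\tilde u),\bar u-u^*\rangle
&&\text{by (2.3) with } z=u-\alpha\rho T(\tilde u),\ v=u^*,\\
&\ge\alpha\rho\langle T(\tilde u),\bar u-\tilde u\rangle
&&\text{by (2.2) with } v=\tilde u,\\
&\ge\langle s,\bar u-\tilde u\rangle
&&\text{by (2.3) with } z=u-\rho T(u),\ v=\bar u.
\end{aligned}
\]
Since \(\bar u-\tilde u=e-w\), adding \(\|w\|^2\) to both ends gives
\[
\langle w,u-u^*\rangle\ge\|w\|^2+\|s\|^2-\langle s,w\rangle\ge\tfrac12\bigl(\|w\|^2+\|s\|^2\bigr)>0. \tag{3.4}
\]
Thus \(w\ne0\), and \(\tfrac12(\|w\|^2+\|s\|^2)=\tau^*\|w\|^2\) by the definition of \(\tau^*\). Multiplying (3.4) by \(\tau^*\) gives the first inequality in (3.2). The second follows from (3.3), because
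\[
\|h\|=\frac{\|w\|^2+\|s\|^2}{2\|w\|}\ge\|s\|.\qquad\square
\]

**Remark 3.1.** The point \(u^k-h^k\) is the projection of \(u^k\) onto the half-space \(\{v:\langle h^k,u^k-v\rangle\ge\|h^k\|^2\}\). The lemma says that this half-space contains \(S^*\) and lies at distance at least \(\sqrt{1-\delta^2}\,\|e^k\|\) from \(u^k\).

## 4. Convergence of the method

**Theorem 4.1.** *For every \(u^*\in S^*\), the iterates of Algorithm 3.1 satisfy*
\[
\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\gamma(2-\gamma)(1-\delta^2)\|u^k-\tilde u^k\|^2. \tag{4.1}
\]
*In particular, they are bounded.*

**Proof.** By (2.4) and the first inequality in (3.2),
\[
\|u^{k+1}-u^*\|^2\le\|u^k-u^*-\gamma h^k\|^2\le\|u^k-u^*\|^2-\gamma(2-\gamma)\|h^k\|^2.
\]
Now apply the second inequality in (3.2). □

**Theorem 4.2.** *If Algorithm 3.1 does not stop and \(\limsup\rho_k>0\), then \(\{u^k\}\) converges to a solution of (2.1).*

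**Proof.** By (4.1), \(\{u^k\}\) is bounded and \(u^k-\tilde u^k\to0\). Choose a subsequence along which \(\rho_k\) is bounded away from zero and \(u^k\) converges, say to \(u^\infty\). Lemma 2.1 gives \(u^\infty\in S^*\). By (4.1), the sequence \(\|u^k-u^\infty\|\) is nonincreasing. It tends to zero along a subsequence, so it tends to zero. □

Since \(1-\delta^2>(1-\delta)^2/16\), this proves Theorem 4.1 of [2], as well as Theorem 4.2 of [2] under the hypothesis used in its proof.

We add a supplement on the choice of \(\rho_k\). In [2] it is computed by the following search, which starts from a trial value \(\sigma_k>0\). We omit the stopping tolerance.

**Algorithm 4.1.** Take \(\delta=0.95\). If \(u^k\in S^*\), stop. Otherwise, for \(t>0\) write
\[
y=P_K[u^k-tT(u^k)],\qquad r=\frac{t\|T(u^k)-T(y)\|}{\|u^k-y\|}.
\]
Start with \(t=\sigma_k\). While \(r>\delta\), reject \(t\) and replace it by \(0.8t/r\). Let \(\rho_k\) and \(r_k\) be the final values of \(t\) and \(r\), and carry out Algorithm 3.1 with this \(\rho_k\).

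In [2], \(\sigma_{k+1}=\rho_k\) when \(r_k>1/2\). When \(r_k\le1/2\), the text available to us reads (a) below. As the parameter is also said to be able to increase, (b) is presumably intended:
\[
\text{(a)}\ \ \sigma_{k+1}=0.7\rho_k,\qquad\qquad\text{(b)}\ \ \sigma_{k+1}=0.7\rho_k/r_k.
\]
If \(r_k=0\) in (b), take any \(\sigma_{k+1}\ge\rho_k\). For \(L\)-Lipschitz \(T\), rule (b) gives \(\rho_k\ge\min\{\sigma_0,0.8/L\}\), so Theorem 4.2 applies. For merely continuous \(T\), it suffices to truncate (b) at a fixed value.

**Proposition 4.1.** *Suppose that, for some constant \(M\), the trial values satisfy \(\sigma_0\le M\) and \(\rho_k\le\sigma_{k+1}\le M\). Then every search in Algorithm 4.1 is finite, and the iterates either stop at a solution or converge to one.*

**Proof.** Suppose that values \(t_j\le M\) are rejected at points \(x^j\in K\), that \(x^j\to x\), and that the replacement values
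\[
0.8\,\|x^j-y^j\|\big/\|T(x^j)-T(y^j)\|,\qquad y^j=P_K[x^j-t_jT(x^j)],
\]
tend to zero. We claim that \(x\in S^*\). The points \(y^j\) are bounded by (2.4), so the denominators are bounded and \(x^j-y^j\to0\). Rejection then gives \(\|x^j-y^j\|/t_j<\|T(x^j)-T(y^j)\|/\delta\to0\), and Lemma 2.1 proves the claim.

Each rejection multiplies \(t\) by less than \(0.8/0.95\). By the claim with \(x^j=u^k\), an infinite search would force \(u^k\in S^*\). So every search is finite.

By Theorem 4.2, it remains to consider an infinite run with \(\rho_k\to0\). Then \(\rho_k<\rho_{k-1}\le\sigma_k\) for infinitely many \(k\), and each such \(\rho_k\) replaces a rejected value. The claim, applied to a convergent subsequence of these \(u^k\), gives a cluster point in \(S^*\). By (4.1), the whole sequence converges to it. □

## 5. Relationship to some existing proofs

- **He and Liao [6]; Cai, Gu and He [3]; Dong, Jiang and Gibali [4].** The three inequalities chained before (3.4) are the standard ingredients of these works. The first inequality in (3.4) is algebraically equivalent to the unrelaxed case of their contraction estimate for the second step; see [4, Lemma 3.3]. Those proofs expand squared distances. We keep the inequality linear in \(u^*\), which is the form that Step 3 needs.

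- **Bnouhachem [2].** There the second step is estimated in squared distances (Theorem 3.1), and the estimate is converted back to an inner product (Lemma 3.2). Separate lower bounds follow for \(\langle e^k,d^k\rangle\), \(\alpha_k\), \(\tau_k^*\) and the optimized gain. Substituting the estimate of [3,4] for Theorem 3.1 of [2] leaves the conversion and these bounds in place. Our proof needs no conversion, and the bounds are replaced by the comparison \(\|h\|\ge\|s\|\ge\sqrt{1-\delta^2}\,\|e\|\). The residual function and its monotonicity in \(\rho\) are not used.

- **Solodov and Svaiter [9].** Using a relative error test to obtain a separating hyperplane, and then projecting onto it, is the idea of their hybrid method. The estimate (3.3) is the elementary angle bound behind that test. A related inequality for unconstrained problems appears in [11, Lemma 3.2].

- **Standard arguments.** The passage from Lemma 3.1 to convergence is the usual Fejér argument for relaxed projections [1], and Lemma 2.1 is routine. Examining the last rejected step, as in Proposition 4.1, is a familiar line-search device; see, for example, [7].

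## 6. Examples

### 6.1. The constant in (4.1) is best possible

Let \(K=\mathbb R^2\), \(J(a,b)=(-b,a)\) and \(T(u)=Ju/\max\{1,\|u\|^2\}\). This map is continuous. It is pseudomonotone, being a positive scalar function times the monotone map \(J\), and \(S^*=\{0\}\).

Take \(u^0=(1,0)\) and \(\rho=\delta/\sqrt{1-\delta^2}\). Then \(e=(0,\rho)\) and \(d=\rho(\rho,1)/(1+\rho^2)\), so
\[
\|d\|^2=\langle e,d\rangle=\langle u^0,d\rangle=\delta^2=(1-\delta^2)\|e\|^2.
\]
Hence (3.1) holds with equality, \(\alpha=1\), \(w=d\) and \(\tau^*=1\). It follows that
\[
\|u^1\|^2=\|u^0-\gamma d\|^2=\|u^0\|^2-\gamma(2-\gamma)(1-\delta^2)\|e\|^2.
\]
Thus (4.1) can be an equality for every admissible \(\delta\) and \(\gamma\).

### 6.2. A condition on \(\rho_k\) is needed

Let \(K=\mathbb R\) and \(T(u)=1+u^3\). This map is smooth and strictly monotone, and \(S^*=\{-1\}\). Run Algorithm 4.1 with \(\gamma=1\), \(u^0=0.1\) and \(\sigma_0=20\). Here \(w=s=e\) and \(\tau^*=1\), so \(u^{k+1}=\tilde u^k\).

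At a point \(x\in(0,0.1]\), a value \(t\) gives \(y=x-t(1+x^3)\) and \(r=tq\), where
\[
q=x^2+xy+y^2\ge(x-y)^2/4\ge t^2/4.
\]
We record two consequences.

1. If \(t\ge1/x\), then \(r\ge t^3/4>\delta\). So \(t\) is replaced by \(0.8/q\le3.2/t^2\le3.2x^2\).
2. If \(t\le3.2x^2\), then \(x/2<y<x\), \(q\le3x^2\) and \(r<1/2\). So \(t\) is accepted.

Under rule (b), suppose that \(x=u^k\in(0,0.1]\) and \(\sigma_k\ge1/x\), as holds for \(k=0\). By 1 and 2, \(u^{k+1}\in(x/2,x)\) and
\[
\sigma_{k+1}\ge\frac{0.7}{3x^2}>\frac2x>\frac1{u^{k+1}}.
\]
By induction, all iterates are positive.

Under rule (a), 1 and 2 give \(\rho_0\le0.008\). While the iterates remain in \([0.07,0.1]\), each later trial value is accepted by 2, so \(\rho_k=0.7^k\rho_0\). The total distance travelled is then at most \(1.001\cdot0.008/0.3<0.03\), so the iterates never leave that interval.

Under either rule, the iterates therefore fail to converge to the solution \(-1\).
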